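# Optimal Evaluation Bounds for Nonlinear Complementarity Problems beyond Contraction and Monotonicity

Claude

*Autonomous unpublished manuscript*

We study the problem of finding $u\ge 0$ with $Tu+A(u)\ge 0$ and $(u,Tu+A(u))=0$ in $\mathbb R^n$. Here $T$ is a known Lipschitz mapping, while $A$ can only be evaluated and satisfies $|A(u)-A(z)|\le N|u-z|$ for a known matrix $N\ge 0$. We assume that the mappings $T+K$, $|K|\le N$, are uniform $P$-functions with a common modulus. For affine $T$, this is necessary and sufficient for unique solvability for every such $A$. We show that $O(n\log(2+\kappa R/\varepsilon))$ evaluations locate the solution to within $\varepsilon$, where $\kappa$ is a condition number and $R$ bounds the solution. An example with nonlinear $T$ shows that this order is optimal for deterministic methods. A polynomial bound also holds, under the corresponding regularity condition, when the slopes of $A$ lie in any known compact convex set. Only evaluations are counted, not arithmetic operations.

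## 1. INTRODUCTION

Discretized free boundary problems lead to complementarity problems whose mapping is the sum of a given operator $T$ and a nonlinear term $A$. Noor [1] wrote these problems as fixed point equations, using a change of variables that goes back to van Bokhoven [2]. He gave two convergence criteria, a spectral radius condition and a strong monotonicity condition. The later theory of modulus-based methods [3, 4] likewise works mainly with $H$-matrices or positive definite matrices. These hypotheses are much stronger than unique solvability. We ask how many evaluations of $A$ are needed when the data guarantee only that the problem is well posed.

Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are known in several cases. For monotone problems they follow from cutting plane methods, see [5]. For contractions in the maximum norm they are due to Chen, Li and Yannakakis [6], who later reduced the dependence on $n$ from quadratic to linear [7]. Haslebacher, Lill, Schnider and Weber [8] treated the $\ell_p$-norms, for which polynomial-time results [9, 10] and lower bounds [11] have since appeared. For general Lipschitz mappings, exponentially many evaluations are necessary [12].

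The upper bounds just cited assume monotonicity or contraction. We prove the following results without either assumption.

1. Let $Tu=Mu+q$. Whenever $M$ and $N$ guarantee a unique solution for every $A$, then $O(n\log(2+\kappa R/\varepsilon))$ evaluations suffice. If $M$ and $N$ are unknown, the additional cost is $O(n^2\log(2n\kappa))$. The first bound also holds for known nonlinear $T$ under a uniform $P$-condition (Theorem 4.2).
2. If the componentwise bound is replaced by any known compact convex set of slopes for which the linear perturbations are uniformly regular, the factor $n$ becomes $n^2$ (Theorem 4.3).
3. With nonlinear $T$ allowed, every deterministic method needs $\Omega(n\log(1/\varepsilon))$ evaluations, even when $\kappa$ and $R$ are polynomial in $n$ (Theorem 4.4).
4. Let $M$ be a $P$-matrix and let $N$ have positive entries. Once $N$ is scaled beyond the uniqueness threshold, finding an approximate solution in a prescribed region costs $\Omega(1/\varepsilon)$ evaluations (Theorem 4.5).

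The upper bounds adapt two known devices: the balanced points of [6, 7] and the topological centerpoint argument of [8]. Choosing a zero of an average of test functions also occurs in [10]. Our observation is that the separation these devices need follows from well-posedness itself, with no contraction norm. Item 3 uses a separate construction.

Section 2 contains the formulations, Section 3 the algorithms, and Section 4 the proofs.

## 2. PRELIMINARIES AND FORMULATIONS

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. Inequalities, minima and absolute values are taken componentwise. Let $F=T+A$ be defined on $\mathbb R^n_+$. The problem is to find $u$ such that

$$u\ge0,\qquad F(u)\ge0,\qquad (u,F(u))=0. \tag{2.1}$$

Following [1], it is called *mildly nonlinear* if $Tu=Mu+q$, and *strongly nonlinear* if $T$ is nonlinear. We call $A$ *admissible* if

$$|A(u)-A(z)|\le N|u-z|\qquad\text{for all }u,z\ge0. \tag{2.2}$$

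**Definition 2.1.** A *$P$-matrix* is a matrix with positive principal minors. A mapping $F$ is a *uniform $P$-function* with modulus $\alpha>0$ if

$$\max_i\,(u_i-z_i)(F_i(u)-F_i(z))\ge\alpha\|u-z\|^2\qquad\text{for all }u,z\ge0.$$

We use three classical facts.

- $M$ is a $P$-matrix if and only if $\max_i d_i(Md)_i>0$ for all $d\ne0$ [13].
- This holds if and only if the linear complementarity problem with matrix $M$ has exactly one solution for every $q$ [14].
- For a continuous uniform $P$-function, (2.1) has exactly one solution $u^*$ [15].

**Definition 2.2.** A *test* is a family $\omega=(\omega_1,\dots,\omega_n)$ of continuous functions on $\mathbb R^n_+\times\mathbb R^n_+$ such that $\omega_i(u,z)\le0$ whenever $u_i=z_i$. It is *valid* for $F$ with modulus $\alpha$ if, for all $u,z\ge0$,

$$(u_i-z_i)(F_i(u)-F_i(z))\ge\omega_i(u,z)\qquad\text{for all }i, \tag{2.3}$$

$$\max_i\omega_i(u,z)\ge\alpha\|u-z\|^2. \tag{2.4}$$

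The data $T,N$ define the test

$$\omega_i(u,z)=d_i(Tu-Tz)_i-|d_i|\,(N|d|)_i,\qquad d=u-z. \tag{2.5}$$

It satisfies (2.3) for every admissible $A$. For given $u,z$, equality holds in all rows at once for the linear mapping with entries $K_{ij}=-\operatorname{sgn}(d_i)N_{ij}\operatorname{sgn}(d_j)$. Hence (2.4) holds for this test exactly when all the mappings $T+K$, $|K|\le N$, are uniform $P$-functions with modulus $\alpha$.

The next lemma restates known facts on intervals of $P$-matrices; compare [16].

**Lemma 2.1.** *For $Tu=Mu+q$ the following are equivalent.*

(i) *Problem (2.1) has exactly one solution for every admissible $A$.*

(ii) *Every matrix $M+K$ with $|K|\le N$ is a $P$-matrix.*

(iii) *The test (2.5) satisfies (2.4) for some $\alpha>0$.*

**Proof.** Taking $A$ affine shows that (i) implies (ii). Under (ii), the matrix $K$ above gives $\max_i\omega_i>0$ for $d\neq0$. Homogeneity and compactness then give (iii). Under (iii), $F$ is a continuous uniform $P$-function, so (i) holds. ∎

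Let $\beta$ be a Lipschitz constant of $F$, and put

$$\kappa=\beta/\alpha\ge1,\qquad r(u)=\|\min(u,F(u)/\beta)\|.$$

The following error bound is standard.

**Lemma 2.2.** *If $F$ is a uniform $P$-function with modulus $\alpha$, then $r(u)\le\|u-u^*\|\le2\kappa\,r(u)$ for all $u\ge0$.*

**Proof.** We may take $\beta=1$. The first inequality follows from $\min(u^*,F(u^*))=0$.

Put $e=\min(u,F(u))$, $d=u-u^*$ and $f=F(u)-F(u^*)$. The vectors $u-e$ and $F(u)-e$ are nonnegative and complementary, so $(d_i-e_i)(f_i-e_i)\le0$. Therefore $d_if_i\le e_i(d_i+f_i)\le2\|e\|\,\|d\|$. Maximizing over $i$ gives the second inequality. ∎

In particular, one evaluation gives the bound $\|u^*\|\le 2\|F(0)\|/\alpha$. We therefore assume that a number $R>0$ with $\|u^*\|\le R$ is given, along with $\alpha$ and $\beta$.

We next allow bounds that couple the components of $A$. The change of variables $u=x^+=(|x|+x)/2$, $F(u)=x^-=(|x|-x)/2$ turns (2.1) into the equation

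$$G(x):=\Phi(x)+A(\pi x)=0, \tag{2.6}$$

where $\Phi(x)=T(x^+)-x^-$ and $\pi x=x^+$. We consider (2.6) for arbitrary known continuous mappings $\Phi,\pi:\mathbb R^n\to\mathbb R^n$. Let $\mathcal K$ be a known nonempty compact convex set of matrices, and replace (2.2) by

$$A(u)-A(z)\in\{K(u-z):K\in\mathcal K\}\qquad\text{for all }u,z\in\pi(\mathbb R^n). \tag{2.7}$$

We call the data *regular* if there are constants $0<a\le b$ such that, for all $K\in\mathcal K$ and all $x,z$,

$$a\|x-z\|_2\le\|\Phi(x)-\Phi(z)+K(\pi x-\pi z)\|_2\le b\|x-z\|_2. \tag{2.8}$$

This condition involves only linear perturbations. With (2.7), it implies that $G$ is bi-Lipschitz with the same constants. A bi-Lipschitz mapping of $\mathbb R^n$ into itself is onto, since its range is closed and, by invariance of domain, open. Thus (2.6) has exactly one solution $x^*$.

**Lemma 2.3.** *Suppose that every $T+K$, $K\in\mathcal K$, is a uniform $P$-function with modulus $\alpha$ and Lipschitz constant $\beta$. After the data are divided by $\beta$, the formulation (2.6) of (2.1) is regular with $b/a= 6n\kappa$.*

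**Proof.** Put $d=x^+-z^+$, $v=x^--z^-$, $f=T(x^+)-T(z^+)+Kd$ and $e=f-v$. Since $d_iv_i\le0$, we have $d_if_i\le d_ie_i$. Hence $\|d\|\le\kappa\|e\|$, and $\|v\|\le(\kappa+1)\|e\|$. Thus

$$\|x-z\|/(3\kappa)\le\|e\|\le2\|x-z\|.$$

Passing to the Euclidean norm gives the claim. ∎

## 3. ALGORITHMS

Both algorithms keep a finite collection of candidate solutions. The next trial point is chosen so that a fixed proportion of the collection is eliminated, whatever value $A$ takes there.

Let $\Omega$ be a finite set of tests and $Z$ a finite subset of $[0,R]^n$. For $h=(\omega,z)\in\Omega\times Z$, define

$$p_i(u,h)=\Big(\omega_i(u,z)-\frac\alpha2\|u-z\|^2\Big)^+,\qquad
w_i(u,h)=\frac{p_i(u,h)}{\max\{\sum_jp_j(u,h),\ \alpha\varepsilon^2/(32\kappa^2)\}}.$$

The functions $w_i$ are continuous and nonnegative, their sum is at most $1$, and $w_i=0$ when $u_i=z_i$.

**Algorithm 3.1.** Put $\mu_0(h)=1$ for all $h$. For $k=0,1,\dots,\lfloor\log_2(|\Omega||Z|)\rfloor$, perform the following steps.

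1. Choose $u^k\in[0,R]^n$ at which the $n$ functions
$$V_i(u)=\sum_{h=(\omega,z)}\mu_k(h)\,w_i(u,h)\operatorname{sgn}(u_i-z_i) \tag{3.1}$$
all vanish.
2. Evaluate $F(u^k)$ and put
$$\mu_{k+1}(h)=\mu_k(h)\sum_{i:\ (u_i^k-z_i)F_i(u^k)>0}w_i(u^k,h). \tag{3.2}$$

Return the trial point with the least residual $r(u^k)$.

For equation (2.6), let $p(x,z)$ be the point of least Euclidean norm in the compact convex set

$$C(x,z)=\{\Phi(x)-\Phi(z)+K(\pi x-\pi z):K\in\mathcal K\}.$$

This set varies continuously in the Hausdorff metric, so $p$ is continuous. By (2.8) and convexity,

$$\|p(x,z)\|_2\ge a\|x-z\|_2,\qquad (c,p(x,z))\ge\|p(x,z)\|_2^2\quad\text{for all }c\in C(x,z). \tag{3.3}$$

**Algorithm 3.2.** Start from a finite set $Z_0\subset\mathbb R^n$. While $Z_k$ is nonempty, perform the following steps.

1. Choose $x^k$ such that, for every $g\in\mathbb R^n$, at least $|Z_k|/(n+1)$ points $z\in Z_k$ satisfy $(g,p(x^k,z))\le0$.
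2. Evaluate $G(x^k)$ and put $Z_{k+1}=\{z\in Z_k:(G(x^k),p(x^k,z))>0\}$.

Return the trial point with the least value of $\|G(x^k)\|_2$.

In neither algorithm does Step 1 evaluate $A$. We prove in Section 4 that the required points exist.

**Special Cases**

(a) The spectral condition of [1] is

$$\sigma\big((2I-cE|L|)^{-1}(|2I-cE(M-L)|+cEN)\big)<1,$$

where $\sigma$ is the spectral radius, $c>0$, $E$ is positive diagonal and $L$ is strictly triangular. It yields a vector $y>0$ with $|2I-cE(M+K)|\,y<2y$ for all $|K|\le N$. Each $M+K$ is then an $H$-matrix with positive diagonal, so Lemma 2.1(ii) holds.

(b) Suppose that $T$ is Lipschitz and strongly monotone, with a modulus exceeding the Euclidean Lipschitz constant $\gamma$ of $A$. This is the second condition of [1]. Lemma 2.3 applies with $\mathcal K=\{K:\|K\|_2\le\gamma\}$.

(c) Take $\Phi=\pi=I$, and let $\mathcal K$ be the operator ball of radius $\lambda<1$ for any known norm. By the Hahn–Banach theorem, (2.7) says that $A$ is a $\lambda$-contraction in that norm. This includes the settings of [6–8].

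(d) Let $C$ be the cyclic permutation matrix of order $3$, and put $M=I+tC$, $N=tC/2$. Lemma 2.1(ii) holds for every $t>0$. For $t>2$, however, $M$ has eigenvalues with negative real part. It is not an $H$-matrix, and no positive diagonal scaling makes it positive semidefinite.

## 4. CONVERGENCE ANALYSIS

We first show that the number of evaluations is at most about the number of bits needed to specify a valid test and an approximate solution.

**Theorem 4.1.** *Let $F$ have Lipschitz constant $\beta$. Suppose that $\Omega$ contains a test valid for $F$ with modulus $\alpha$, and that $Z$ contains a point within $\eta=\varepsilon/(8\kappa^2)$ of $u^*$. Then Algorithm 3.1 is well defined. It uses at most $1+\log_2(|\Omega||Z|)$ evaluations and returns a point within $\varepsilon$ of $u^*$.*

**Proof.** The mapping $V$ in (3.1) is continuous. It satisfies $V_i\le0$ when $u_i=0$, and $V_i\ge0$ when $u_i=R$. By Brouwer's theorem, the projection of $u-V(u)$ onto $[0,R]^n$ has a fixed point. The sign conditions force $V=0$ there. Hence Step 1 can be carried out.

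For each $i$, the equation $V_i(u^k)=0$ says that the weights $\mu_k(h)w_i(u^k,h)$ are divided equally between the cases $z_i<u_i^k$ and $z_i>u_i^k$. Formula (3.2) retains at most one of these halves. Summing over $i$ gives

$$\sum_h\mu_{k+1}(h)\le\frac12\sum_h\mu_k(h).$$

The total weight after the last step is therefore less than $1$.

Let $h^*=(\omega,z)$ consist of a valid test and a point with $\|z-u^*\|\le\eta$. We claim that

$$\|u^k-u^*\|>\varepsilon/(2\kappa)\quad\text{implies}\quad\mu_{k+1}(h^*)=\mu_k(h^*). \tag{4.1}$$

Write $u=u^k$ and $d=u-z$. Then $\|d\|>\varepsilon/(4\kappa)$. By (2.4),

$$\sum_ip_i(u,h^*)\ge\frac\alpha2\|d\|^2>\frac{\alpha\varepsilon^2}{32\kappa^2},$$

so $\sum_iw_i(u,h^*)=1$.

Consider an index with $w_i(u,h^*)>0$. By (2.3), $d_i(F_i(u)-F_i(z))>\alpha\|d\|^2/2$. Since $|F_i(u)-F_i(z)|\le\beta\|d\|$ and $|d_i|\le\|d\|$, we get

$$|d_i|>\frac{\|d\|}{2\kappa}>\eta,\qquad \operatorname{sgn}(d_i)\,(F_i(u)-F_i(z))>\frac{\alpha\|d\|}2>\beta\eta.$$

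Thus both $u_i-u_i^*$ and $F_i(u)-F_i(u^*)$ have the sign of $d_i$. If $d_i>0$, then $F_i(u)>F_i(u^*)\ge0$. If $d_i<0$, then $u_i^*>u_i\ge0$, so $F_i(u)<F_i(u^*)=0$. In both cases $d_iF_i(u)>0$, which proves (4.1).

The weight of $h^*$ starts at $1$ and ends below $1$. Hence some trial point lies within $\varepsilon/(2\kappa)$ of $u^*$. By Lemma 2.2, the returned point has residual at most $\varepsilon/(2\kappa)$ and error at most $\varepsilon$. ∎

We now obtain the main upper bound.

**Theorem 4.2.** *Suppose that the test (2.5) satisfies (2.4), that $A$ is admissible, and that $F$ has Lipschitz constant $\beta$. Let $\alpha,\beta,R$ be given. A point within $\varepsilon$ of $u^*$ can be found deterministically with the following numbers of evaluations.*

(i) *If $T$ and $N$ are known, then*
$$1+n\log_2\lceil4\kappa^2R/\varepsilon\rceil$$
*evaluations of $A$ suffice.*

(ii) *If it is also known that $u^*$ has at most $s$ nonzero components, then $1+s\log_2(n\lceil4\kappa^2R/\varepsilon\rceil)$ evaluations suffice.*

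(iii) *If $Tu=Mu+q$, where $M,q,N$ are unknown and $\|\,|M|+N\|\le\beta$, then*
$$1+2n^2\log_2(7n\kappa)+n\log_2\lceil16\kappa^2R/\varepsilon\rceil$$
*evaluations of $F$ suffice.*

**Proof.** (i) Let $\Omega$ consist of the test (2.5). Divide $[0,R]$ into $\lceil4\kappa^2R/\varepsilon\rceil$ equal intervals, let $Z$ be the product grid of their midpoints, and apply Theorem 4.1.

(ii) Use these grid values in $s$ of the coordinates and zero in the others.

(iii) Round the entries of $M-N$ down, and those of $M+N$ up, to multiples of $\alpha/(2n)$. Each rounded entry has at most $4n\kappa+3\le7n\kappa$ possible values. Let $\Omega$ consist of the tests (2.5) of all matrix intervals with such endpoints. Then $|\Omega|\le(7n\kappa)^{2n^2}$.

The test of an interval is $\omega_i=\min_J d_i(Jd)_i$, where $J$ ranges over the interval. Outward rounding lowers it by at most $\alpha\|d\|^2/2$ and does not raise it. Hence $\Omega$ contains a valid test with modulus $\alpha/2$. Apply Theorem 4.1 with $\kappa$ replaced by $2\kappa$. ∎

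By Lemma 2.1, Theorem 4.2 covers every pair $M,N$ that guarantees unique solvability. We turn to general convex sets of slopes.

**Theorem 4.3.** *Assume (2.7) and (2.8). Put $\nu=b/a$, and let $\|x^*\|_2\le R$. For a suitable $Z_0$, Algorithm 3.2 is well defined and returns $x$ with $\|x-x^*\|_2\le\varepsilon$ after at most*

$$1+n(n+1)\ln(1+4\nu^2R/\varepsilon)$$

*evaluations of $A$.*

**Proof.** Let $B(x)$ be the set of vectors $g$ for which fewer than $|Z_k|/(n+1)$ points $z\in Z_k$ satisfy $(g,p(x,z))\le0$. Step 1 asks for a point at which $B(x)$ is empty.

For any $n+1$ members of $B(x)$, there is a point $z$ such that all of them have positive inner product with $p(x,z)$. Carathéodory's theorem therefore gives

$$0\notin\operatorname{conv}B(x). \tag{4.2}$$

Fix $K_0\in\mathcal K$ and put $\Psi(x)=\Phi(x)+K_0\pi x$. By (2.8), $\Psi$ is a homeomorphism of $\mathbb R^n$. Since $\Psi(x)-\Psi(z)\in C(x,z)$, (3.3) yields

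$$(\Psi(x),p(x,z))\ge\|p(x,z)\|_2\,\big(a\|x-z\|_2-\|\Psi(z)\|_2\big).$$

Hence, for a sufficiently large $\rho$, we have $\Psi(x)\in B(x)$ whenever $\|\Psi(x)\|_2=\rho$.

Suppose that $B(x)$ is nonempty throughout the compact set $D=\{x:\|\Psi(x)\|_2\le\rho\}$. A member of $B(x)$ belongs to $B(x')$ for all $x'$ near $x$. A partition of unity thus gives a continuous mapping $W$ on $D$ with $W(x)\in\operatorname{conv}B(x)$.

Apply Brouwer's theorem to the projection of $y-W(\Psi^{-1}y)$ onto the ball of radius $\rho$. We obtain $x\in D$ and $\lambda\ge0$ with

$$W(x)+\lambda\Psi(x)=0,$$

where $\lambda=0$ unless $\|\Psi(x)\|_2=\rho$. This contradicts (4.2). So Step 1 can be carried out, and $|Z_{k+1}|\le\frac n{n+1}|Z_k|$.

Put $\eta=\varepsilon/(2\nu^2)$. Let $Z_0$ be an $\eta$-net of the ball of radius $R$ with at most $(1+2R/\eta)^n$ points. The stated bound on the number of steps follows.

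Choose $z\in Z_0$ within $\eta$ of $x^*$. Then $\|G(z)\|_2\le b\eta$ and $G(x)-G(z)\in C(x,z)$, so

$$(G(x),p(x,z))\ge\|p(x,z)\|_2\,(a\|x-z\|_2-b\eta).$$

At the step that discards $z$, we must have $\|x^k-z\|_2\le\nu\eta$. Hence $\|G(x^k)\|_2\le2b\nu\eta$. The returned point therefore has error at most $2\nu^2\eta=\varepsilon$. ∎

Our next result shows that the order in Theorem 4.2(i) cannot be improved, even by methods that use the exact real values of $A$.

**Theorem 4.4.** *For every even $n\ge4$ there are $T$, $N$ and constants $\alpha,\beta,R$ with the following properties. The test (2.5) satisfies (2.4), every admissible $T+A$ has Lipschitz constant $\beta$, and $\kappa$ and $R$ are bounded by a fixed polynomial in $n$. Each row of $N$ has at most two nonzero entries. Every deterministic method that finds $u^*$ to within $\varepsilon$, for all admissible $A$ with $\|u^*\|\le R$, needs at least*

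$$\frac n{42}\log_2\frac1{4\varepsilon}$$

*evaluations of $A$ in the worst case.*

**Proof.** The solution will encode an infinite word. Each letter must be found by a one-dimensional search, whose location is determined by the preceding letters. The mapping $T$ passes this location from one coordinate to the next.

Write $n=2m$ and $u=(y,s)\in\mathbb R^m\times\mathbb R^m$. Coordinates of $y$ and $s$ are indexed modulo $m$, and all congruences are modulo $m$. Put

$$B=4m^3,\qquad\delta=\frac1{1024\,mB^2},\qquad h=\frac1{8m},\qquad t_j=\delta^{\lfloor j/m\rfloor},\qquad r_j=4Bt_j\quad(j\in\mathbb Z).$$

*Step 1: Nested cells.* For a word $w=(w_0,\dots,w_{l-1})$ with letters in $\{1,\dots,B\}$, put $Y(w)=\sum_{j<l}t_jw_je_j$. For $l\ge1$ and a coordinate $i$, let $j\equiv i$ satisfy $l-m\le j<l$, and define

$$\tau_{l,i}=t_j\,\frac{2m-l+j}{8m}\in[t_j/8,\ t_j/4),\qquad\|y\|_{(l)}=\max_i\frac{|y_i|}{\tau_{l,i}}.$$

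The *cell* of a word $w$ of length $l$ is the set where $\|y-Y(w)\|_{(l)}\le1$.

We have $\tau_{l+1,i}\le(1-\frac1{2m})\tau_{l,i}$. Appending a letter moves $Y(w)$ by at most $8B\delta\le\frac1{4m}$ in the norm $\|\cdot\|_{(l)}$. Therefore

$$\|y-Y(w)\|_{(l)}\le1-2h\quad\text{on the cell of every proper extension of }w. \tag{4.3}$$

Words differing only in their last letter have disjoint cells. By (4.3), so do any two distinct words of equal length. Define

$$\varphi_w(y)=\min\Big\{1,\ \frac{(1-\|y-Y(w)\|_{(l)})^+}h\Big\},\qquad
S(y)=\sum_{l\ge1}r_le_l\sum_{|w|=l}w_{l-1}\varphi_w(y).$$

*Step 2: Two estimates for $S$.* For $y\ne y'$, put $\Delta y=y-y'$ and $\Delta S=S(y)-S(y')$. We claim that

$$\|\Delta S\|\le\|\Delta y\|/(2\delta), \tag{4.4}$$

and that some coordinate $i$ satisfies

$$|\Delta y_i|\ge\frac\delta2\|\Delta y\|,\qquad|\Delta S_i|\le\frac12|\Delta y_i|. \tag{4.5}$$

Both claims are clear if all the $\varphi_w$ agree at $y$ and $y'$. Otherwise, let $l$ be the least length of a word for which they differ, and put $D=\|\Delta y\|_{(l)}$. The cells of length $l$ are disjoint, so the $l$th term of $S$ changes by at most $r_lBD/h$.

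If $D\ge h$, the $j$th term changes by at most $r_jB\le r_jBD/h$ for every $j>l$.

If $D<h$, all later terms vanish at both points. Indeed, suppose that one of the points lies in the cell of a longer word. By (4.3), its prefix of length $l$ has $\varphi=1$ at both points. All other words of length $l$ then have $\varphi=0$ at both points, contrary to the choice of $l$.

In either case, let $j(i)$ be the least $j\ge l$ with $j\equiv i$. Summing a geometric series gives

$$|\Delta S_i|\le64mB^2\,t_{j(i)}D. \tag{4.6}$$

Since $t_{j(i)}\le t_{l-1}$ and $D\le8\|\Delta y\|/t_{l-1}$, this proves (4.4).

Now choose $i$ with $|\Delta y_i|=\tau_{l,i}D$. The ratio of any two weights of $\|\cdot\|_{(l)}$ is at least $\delta/2$, which gives the first part of (4.5). The second part follows from (4.6) and $t_{j(i)}\le8\delta\tau_{l,i}$.

*Step 3: The data.* Put

$$T(y,s)=\big((1+2B)y,\ s-S(y)\big),\qquad N=\begin{pmatrix}2BI&I\\0&0\end{pmatrix}.$$

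Every admissible $T+A$ has Lipschitz constant $\beta=1/\delta$. In the rows $y_i$ and $s_i$, the test (2.5) equals, respectively,

$$|\Delta y_i|(|\Delta y_i|-|\Delta s_i|)\qquad\text{and}\qquad\Delta s_i(\Delta s_i-\Delta S_i).$$

Let $e=\|(\Delta y,\Delta s)\|$. If $\|\Delta y\|\le\delta e$, then by (4.4) some row $s_i$ gives at least $e^2/2$.

Otherwise take $i$ from (4.5), so that $|\Delta y_i|\ge\delta^2e/2$. If $|\Delta s_i|\le\frac34|\Delta y_i|$, row $y_i$ gives at least $\frac14|\Delta y_i|^2$. If not, row $s_i$ gives at least $\frac3{16}|\Delta y_i|^2$. Thus (2.4) holds with $\alpha=\delta^4/32$. We take $R=8B^2$.

*Step 4: The mappings $A$.* For an infinite word $w$ and $j\ge0$, put

$$k_j=\sum_{0\le l\le j,\ l\equiv j}t_lw_l,\qquad\sigma_j=\sum_{1\le l\le j,\ l\equiv j}r_lw_{l-1},\qquad I_j=\Big(\sigma_j-\frac{r_j}2,\ \sigma_j+\frac{r_j}2\Big).$$

Define continuous functions of one variable as follows, interpolating linearly on the remaining intervals.

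- $\psi_j$ equals $1$ within $r_j/4$ of $\sigma_j$, and $0$ outside $I_j$.
- $\chi_j$ equals $B$ to the left of $k_j-t_j/2$, equals $w_j$ within $t_j/4$ of $k_j$, and equals $0$ to the right of $k_j+t_j/2$.

Put

$$g_i(y_i,s_i)=\sum_{j\ge0,\ j\equiv i}t_j\chi_j(y_i)\psi_j(s_i),\qquad A(y,s)=(-2By-g(y,s),\ 0).$$

Since $(B+\frac12)\delta\le\frac14$, the interval $I_{j+m}$ lies where $\psi_j=1$. Likewise, $\chi_{j+m}$ varies only within $t_j/4$ of $k_j$. So, in each variable, at most one term of $g_i$ has nonzero slope at any point. The slopes of $g_i$ therefore lie in $[-4B,0]$ with respect to $y_i$, and in $[-1,1]$ with respect to $s_i$. Hence $A$ is admissible, and

$$F(y,s)=(y-g(y,s),\ s-S(y)).$$

Let $y^*=\sum_{j\ge0}t_jw_je_j$ and $s^*=\sum_{j\ge1}r_jw_{j-1}e_j$. By (4.3), $S(y^*)=s^*$. For $j\equiv i$ we have $|y_i^*-k_j|\le t_j/4$ and $|s_i^*-\sigma_j|\le r_j/4$. Hence $g(y^*,s^*)=y^*$. Thus $u^*=(y^*,s^*)$ is the solution, and $\|u^*\|\le R$.

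*Step 5: Answering the evaluations.* Put $\ell=\lceil\log_2m\rceil$. Divide the evaluations into stages $j=0,1,\dots$, each consisting of $\ell$ evaluations. The letter $w_j$ is fixed at the end of stage $j$. Note that $I_j$ depends only on $w_0,\dots,w_{j-1}$. We maintain the following property for every $j$:

$$\text{no trial point used before stage }j\text{ has its coordinate }s_j\text{ in }I_j. \tag{4.7}$$

By (4.7), the terms of $g$ with index greater than $j$ vanish at the trial points of stage $j$. The terms with smaller index, and the function $\psi_j$, are already determined. Only the value of $\chi_j$ remains to be chosen.

At the start of stage $j$, all $B$ letters are available for $w_j$. Given a trial point, at most one letter places $k_j$ at distance less than $t_j/2$ from its coordinate $y_j$. Each other letter gives $\chi_j(y_j)=0$ or $\chi_j(y_j)=B$. We retain the larger of these two groups and answer accordingly. After $\ell$ evaluations, the number of remaining letters is at least

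$$(B+1)2^{-\ell}-1\ge2m^2-1\ge m\ell+2.$$

Different letters $w_j$ give disjoint intervals $I_{j+1}$. When $j+1\ge m$, these intervals all lie in $I_{j+1-m}$. By (4.7), only trial points from the last $m$ stages can then meet them. When $j+1<m$, there have been fewer than $m$ stages in all. So at most $m\ell$ letters are excluded, and at least two choices of $w_j$ preserve (4.7).

Suppose that the method makes $Q$ evaluations. Put $j=\lfloor Q/\ell\rfloor$, and complete stage $j$ with arbitrary trial points. Extend each of the two available choices of $w_j$ to an infinite word by the same rule. The two resulting mappings $A$ agree with all the answers given. Their solutions differ in the coordinate $y_j$ by at least $t_j(1-2B\delta)\ge t_j/2$. Consequently,

$$\varepsilon\ge t_j/4\ge\tfrac14\,\delta^{Q/(m\ell)}.$$

Since $\log_2(1/\delta)=14+7\log_2m\le21\ell$, we obtain $Q\ge\frac m{21}\log_2\frac1{4\varepsilon}$. ∎

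For these data and $\varepsilon\le n^{-2}$, Theorems 4.2(i) and 4.4 agree up to an absolute constant factor.

Finally, we examine what happens beyond the uniqueness threshold. Since there may now be several solutions, we prescribe the region in which one is sought.

**Theorem 4.5.** *Suppose that $|K_0|<N$ in every entry, and that a principal submatrix of $M+K_0$ has nullity $k\ge1$. Put $\beta=\|\,|M|+N\|$. Then there are $u^0\ge0$ and $c>0$ such that, for every sufficiently small $\varepsilon$, the following holds for a suitable $q$ and $Tu=Mu+q$. Given that $A$ is admissible and that a solution lies within distance $1$ of $u^0$, a deterministic method needs at least $c\varepsilon^{-k}$ evaluations in the worst case to find $u\ge0$ with*

$$\|u-u^0\|\le2,\qquad r(u)\le\varepsilon. \tag{4.8}$$

**Proof.** We may take $\beta=1$. Put $J=M+K_0$, and let $J_{II}$ have nullity $k$. Let $u^0$ equal $3$ on $I$ and $0$ elsewhere. Choose $p$ supported on $I$, with $\|p\|=1$ and $p_I^{\mathsf T}J_{II}=0$. Choose $q$ so that $A(u)=K_0u$ gives

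$$F^0(u)=J(u-u^0)+3n\varepsilon p+3\cdot\mathbf 1_{I^c}.$$

No point satisfies (4.8) for $F^0$ when $\varepsilon<1$. Indeed, such a point has $u_I\ge1$ and $F^0_{I^c}(u)\ge1$. Hence $\|F_I^0(u)\|\le\varepsilon$ and $\|u_{I^c}\|\le\varepsilon$. The first inequality gives $(p,F^0(u))\le n\varepsilon$, while the second gives $(p,F^0(u))\ge2n\varepsilon$.

Let $\gamma$ be the least entry of $N-|K_0|$, and put $\rho=3n\varepsilon/\gamma$. Consider the points $z$ with $\|z-u^0\|\le1$ for which $z-u^0$ is supported on $I$ and lies in $\ker J_{II}$. For each of them, the mapping

$$A^z(u)=K_0u-3n\varepsilon\,(1-\|u-z\|/\rho)^+\,p$$

is admissible, and $z$ solves the corresponding problem. Every point satisfying (4.8) for this problem lies in the ball of radius $\rho$ about $z$.

There are at least $c'\varepsilon^{-k}$ such points with disjoint balls. Answer every evaluation by $K_0u$. Each trial point meets at most one ball. While two balls remain unvisited, no output is correct for both corresponding problems. ∎

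Let $M$ be a $P$-matrix, let $N$ have positive entries, and consider the bounds $\theta N$. There is a least $\theta_*>0$ at which the interval $[M-\theta N,M+\theta N]$ contains a matrix with a zero principal minor. For $\theta<\theta_*$, Theorem 4.2 gives a cost logarithmic in $1/\varepsilon$. For every $\theta>\theta_*$, Theorem 4.5 gives a cost of order at least $1/\varepsilon$ for the task (4.8).

## 5. CONCLUSION

For mildly nonlinear complementarity problems with a componentwise Lipschitz bound, the condition that guarantees unique solvability also guarantees an evaluation count that is linear in the dimension and logarithmic in $\kappa R/\varepsilon$. The same bound holds for strongly nonlinear problems under the uniform $P$-condition, and for that class it has optimal order among deterministic methods.

These results concern evaluations only. Our algorithms keep exponentially many candidates, and we do not show how to find the trial points in polynomial time. The case $N=0$ already contains the general $P$-matrix linear complementarity problem. We also leave open whether the factor $n$ is necessary for affine $T$, and whether the factor $n^2$ in Theorem 4.3 can be reduced to $n$.
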